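# Adaptive confidence sets for kink surfaces without self-similarity

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a regression function of $d\ge2$ variables whose $\gamma$-th derivative jumps across an unknown hypersurface, and which is Hölder smooth of order $s>\gamma$ on either side. The minimax rate for the surface is $n^{-(s-\gamma+1)/(2s+d)}$. We show that the distribution of the errors of an arbitrary estimator can itself be estimated down to the resolution $n^{-1/(2\gamma+1)}$, whatever the dimension and the smoothness. Hence, in contrast to the univariate case, honest and adaptive confidence sets exist without any self-similarity condition. For first order kinks, a band which covers most of the surface, honestly over the whole class of smoothness $s_0$, can adapt to smoothness $s$ if and only if $s\le\max\{d,\,2ds_0/(d+1)\}$. We also obtain the exact threshold for confidence balls and for kinks of every order, in particular whenever $s_0\ge\gamma+1$ and $d\le7$.

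**Keywords and phrases:** Adaptive inference, edge estimation, honest confidence sets, kink, loss estimation, minimax rate.

## 1. Introduction

Consider independent and identically distributed observations $(X_i,Z_i,Y_i)$ from the model
$$Y_i=f(X_i,Z_i)+\varepsilon_i,\qquad i=1,\dots,3n,\tag{1.1}$$
where $(X_i,Z_i)$ is uniform on $[0,1]\times\mathcal Z$, with $\mathcal Z=[0,1]^{d-1}$ and $d\ge2$. For each $z$ the function $f(\cdot,z)$ has a kink of known order $\gamma\in\mathbb N$, with location $\theta(z)$ and size $a(z)$. On both sides of the graph of $\theta$, the function $f$ has an unknown Hölder smoothness $s>\gamma$. We ask when a confidence set for $\theta$ can be honest over a full Hölder class and still shrink at the optimal rate when $f$ is smoother.

Kink surfaces occur as roof edges in images, as the switching sets of maxima of smooth functions, and as thresholds that depend on covariates.

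For $d=1$, optimal rates were obtained by Goldenshluger et al. (2006, 2008), see also Müller (1992) and Cheng and Raimondo (2008). The two-point argument of Low (1997) rules out honest and adaptive intervals. Following Giné and Nickl (2010), Bengs and Holzmann (2019) therefore imposed a self-similarity condition, namely a lower bound on the bias at all small bandwidths, and constructed adaptive confidence sets under it. Such a condition cannot be verified from data.

For $d\ge2$ the literature deals mainly with jumps and sharp cusps, see Korostelev and Tsybakov (1993), Wang (1998), Gayraud and Tsybakov (2002) and Bengs et al. (2019). We are not aware of a minimax or adaptation theory for kink surfaces. For the regression function itself, $L_2$-balls which are honest at smoothness $s_0$ can adapt over the range $[s_0,2s_0]$ (Juditsky and Lambert-Lacroix, 2003; Cai and Low, 2006; Robins and van der Vaart, 2006). Cai et al. (2014) found the same maximal range for bands that cover most points.

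We determine the range of adaptation for kink surfaces. For $\gamma=1$ and bands that cover most points it is
$$s_0\le s\le\max\Big\{d,\ \frac{2d}{d+1}\,s_0\Big\}.\tag{1.2}$$
At $d=1$ this range collapses to a point, in line with the univariate impossibility result. The second term in (1.2) comes from quadratic risk estimation in a thin layer around the surface. The first term does not involve $s_0$ and can exceed $2s_0$ by an arbitrary factor.

This first term is due to the kink itself. Let $\gamma=1$, align the sections of $f$ along an estimate $\hat\theta$, and average them:
$$\bar f(u)=\int_{\mathcal Z}\frac{f(\hat\theta(z)+u,z)}{a(z)}\,dz .$$
Then $\bar f'$ is the distribution function of the error $\theta(Z)-\hat\theta(Z)$, plus a term that is almost constant on small scales. Estimating $\bar f'$ is a univariate problem. Thus the errors of $\hat\theta$ can be measured, and no bound on its bias is needed.

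That misalignment blurs an average is familiar from curve registration (Kneip and Gasser, 1992), and we use this blur for inference. A dimension-free accuracy of different origin, $n^{-1/4}$, is known for confidence balls in regression with known error variance (Li, 1989; Baraud, 2004). Here the variance is unknown and may depend on the covariates.

Section 2 introduces the estimators and their rates. Section 3 contains the results on confidence sets. Section 4 discusses what remains open, and the proofs are given in Section 5.

## 2. Optimal estimation of kink surfaces over Hölder classes

### 2.1. The function class

Let $\lfloor s\rfloor$ be the largest integer less than $s$. Let $\mathcal H^s(L)$ consist of the functions $g$ on $[0,1]^d$ for which $D^jg$, $0\le j\le\lfloor s\rfloor$, is bounded by $L$ and $D^{\lfloor s\rfloor}g$ is $(s-\lfloor s\rfloor)$-Hölder with constant $L$. We use the maximum norm on $\mathbb R^d$ and the induced operator norms, so that these classes decrease in $s$.

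**Definition 2.1.** *Let $s>\gamma$ and $L>a_0>0$. The class $\mathcal F_s=\mathcal F_s(\gamma,a_0,L)$ consists of the functions*
$$f(x,z)=g(x,z)+v(x,z)\,1\{x>\theta(z)\},$$
*where $g,v\in\mathcal H^s(L)$, the function $\theta:\mathcal Z\to[1/4,3/4]$ is continuous, and for all $z$*
$$\partial_x^jv(\theta(z),z)=0\quad(0\le j<\gamma),\qquad a(z):=\partial_x^\gamma v(\theta(z),z)\ge a_0 .$$

*Remark.* Derivatives of order above $\gamma$ may jump as well. No smoothness of the surface has to be assumed. Indeed, the implicit function theorem, applied to $\partial_x^{\gamma-1}v$, shows that $\theta$ is Lipschitz with constant $\Lambda=L/a_0$ and has a uniformly bounded Hölder norm of order $s-\gamma+1$.

**Assumption 1** (Errors). Throughout, $E[\varepsilon_i\mid X_i,Z_i]=0$ and $E[\exp(\varepsilon_i^2/\sigma_g^2)\mid X_i,Z_i]\le2$ for some $\sigma_g>0$.

By *Gaussian errors* we mean $N(0,\sigma^2)$ errors which are independent of the design.

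### 2.2. The estimator

Split the observations into three samples $S_1,S_2,S_3$ of size $n$. Given a smooth kernel $k$ supported in $[-2,2]$, a bandwidth $b\le1/16$ and a measurable $\vartheta:\mathcal Z\to[1/8,7/8]$, put
$$V_i(k,b,\vartheta)=\frac{(-1)^{\gamma+1}}{b^{\gamma+1}}\,Y_i\,k^{(\gamma+1)}\Big(\frac{X_i-\vartheta(Z_i)}b\Big).\tag{2.1}$$
This is the probe of Goldenshluger et al. (2006), in the form which Bengs and Holzmann (2019) use for the size of a kink, evaluated along a surface. Fix a smooth $\chi$ with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$. We call the numbers $2^{-j}$ dyadic.

*First stage.* Let $h_1$ be the largest dyadic number not exceeding $n^{-1/(d+2\gamma)}$, and let $b_1=h_1\log n$. Partition $\mathcal Z$ into cubes $Q$ of side $h_1$ and set
$$A_Q(x)=\frac1{nh_1^{d-1}}\sum_{i\in S_1}1\{Z_i\in Q\}\,V_i(\chi,b_1,x),\qquad x\in h_1\mathbb Z\cap[1/4,3/4].$$
On $Q$, let $\tilde\theta$ be a maximizer of $A_Q$ and let $\tilde a$ be the maximum, replaced by $1$ if it is not positive. This stage uses none of $s,a_0,L,\sigma_g$.

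*Second stage.* For dyadic $h$, partition $\mathcal Z$ into cubes $Q$ of side $h$. Let $x_Q$ be the value of $\tilde\theta$ at the centre of $Q$ and $I_Q=[x_Q-\Lambda h,x_Q+\Lambda h]$. Let $B_Q^-$ and $B_Q^+$ be the cubes of side $h$ that adjoin $I_Q\times Q$ on the left and on the right.

Take an orthonormal basis of the polynomials of degree at most $J$ on $[0,1]^d$, and map it affinely to polynomials $\phi_j^\pm$ adapted to $B_Q^\pm$. Put
$$\hat c_j^\pm=\frac1{nh^d}\sum_{i\in S_2}Y_i\,(\phi_j^\pm1_{B_Q^\pm})(X_i,Z_i),\qquad \hat v_Q=\sum_j\big(\hat c_j^+\phi_j^+-\hat c_j^-\phi_j^-\big).$$
For $z\in Q$, define $\hat\theta_h(z)$ as the smallest minimizer of $|\partial_x^{\gamma-1}\hat v_Q(x,z)|$ over $x\in I_Q$.

### 2.3. Optimal rates of convergence

We write $O_{P,\mathcal F}$ for boundedness in probability uniformly over $\mathcal F$. An event holds *with high probability* over $\mathcal F$ if its probability tends to one uniformly over $\mathcal F$. Let $h(s)$ be the largest dyadic number not exceeding $n^{-1/(2s+d)}$, and let
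$$r_n(s)=n^{-(s-\gamma+1)/(2s+d)} .$$

**Theorem 2.2.** *Let $\gamma<s\le J$. Then $\|\hat\theta_{h(s)}-\theta\|_2=O_{P,\mathcal F_s}(r_n(s))$, and $\|\hat\theta_{h(s)}-\theta\|_\infty\le r_n(s)\log n$ with high probability over $\mathcal F_s$. For Gaussian errors there is a $c>0$ such that*
$$\liminf_n\ \inf_{\hat\theta}\ \sup_{f\in\mathcal F_s}P_f\big(\|\hat\theta-\theta\|_1>c\,r_n(s)\big)>0 .$$

The proof is given in Sections 5.2 and 5.5. Note that $\|\hat\theta-\theta\|_1$ is the volume between the two surfaces, the usual loss in edge estimation.

## 3. Confidence sets

Fix $\alpha,\xi\in(0,1/4]$ and write $|\cdot|$ for Lebesgue measure on $\mathcal Z$. A band $[\underline C,\overline C]$ has *width* $\int_{\mathcal Z}(\overline C-\underline C)$. In the spirit of Cai et al. (2014), we call it *honest* over $\mathcal F$ if
$$\liminf_n\inf_{f\in\mathcal F}P_f\Big(\big|\{z:\theta(z)\notin[\underline C(z),\overline C(z)]\}\big|\le\xi\Big)\ge1-\alpha .$$
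A ball with centre $\hat\theta$ and radius $\hat r$ is *honest* over $\mathcal F$ if
$$\liminf_n\inf_{f\in\mathcal F}P_f\big(\|\hat\theta-\theta\|_1\le\hat r\big)\ge1-\alpha .$$
By Markov's inequality, an honest ball yields the honest band $\hat\theta\pm\hat r/\xi$. If a band must cover every point, then its maximal width cannot adapt at all, see Section 5.5.

### 3.1. Estimating the distribution of the error

Let $\hat\theta:\mathcal Z\to[1/4,3/4]$ be any estimator computed from $S_1$ and $S_2$. An oracle who knows $\theta$ and wants to miss at most a fraction $p$ of the surface would use the half-width
$$q(p)=\min\big\{t\ge0:\ |\{z:|\hat\theta(z)-\theta(z)|>t\}|\le p\big\}.$$

Fix $\epsilon\in(0,\xi/2)$, a sequence $M_n\to\infty$, and a smooth $k_\epsilon$ with $1\{|u|\le(1+\epsilon)^{-1}\}\le k_\epsilon(u)\le1\{|u|\le1\}$. Set
$$\hat G(t)=\frac1n\sum_{i\in S_3}\frac{V_i(k_\epsilon,t,\hat\theta)}{\tilde a(Z_i)} .$$
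Among the points $t_j=(1+\epsilon)^jM_nn^{-1/(2\gamma+1)}$, $j\ge0$, with $t_j\le1/\log n$, let $\hat t$ be the smallest for which $\hat G(t_j)\ge1-\xi+\epsilon$. Put $\hat t=1$ if there is none.

**Theorem 3.1.** *Let*
$$\bar q=\max\big\{(1+\epsilon)^2q(\xi-2\epsilon),\ M_nn^{-1/(2\gamma+1)}\big\}.$$
*For every $s>\gamma$ and $L>a_0>0$, the following hold with high probability over $\mathcal F_s$, uniformly in the choice of $\hat\theta$:*
$$\hat t\ge q(\xi),\qquad\text{and}\qquad \hat t\le\bar q\quad\text{whenever }\bar q\le1/\log n .$$

The proof is given in Section 5.3.

*Remark.* The calibration uses no parameter of the function class, and the band $\hat\theta\pm\hat t$ is honest over each $\mathcal F_s$. Above the resolution $n^{-1/(2\gamma+1)}$ it matches the oracle band up to an arbitrarily small slack. The estimator may be oversmoothed, tuned by cross-validation, or based on a wrong model.

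### 3.2. Adaptive confidence sets

Fix $s_0>\gamma$ and define
$$\kappa_1=\frac{2(s_0-\gamma+1)}{4s_0+d+1},\qquad
\kappa_2=\begin{cases}1/3,&\gamma=1,\\[2pt] \dfrac{s_0-\gamma+2}{4s_0+2},&\gamma\ge2,\end{cases}$$
and put $\kappa=\max\{\kappa_1,\kappa_2\}$ and $\rho_n=n^{-\kappa}$. Further let
$$d_0=\begin{cases}s_0(3s_0-2),&\gamma=1,\\ 1+(s_0-\gamma)(2s_0+1),&\gamma\ge2.\end{cases}$$
We have $d_0\ge8$ whenever $s_0\ge\gamma+1$, which is the range considered by Bengs and Holzmann (2019). The following is our main result.

**Theorem 3.2.**

*(i) Suppose that $\gamma=1$, or $s_0\le\gamma+1$, or $d<d_0$. There is a band, honest over $\mathcal F_{s_0}$, whose width is $O_{P,\mathcal F_s}(r_n(s)\vee\rho_n)$ for every $s\ge s_0$.*

*(ii) Suppose that $d<d_0$. There is a ball, honest over $\mathcal F_{s_0}$, whose radius is $O_{P,\mathcal F_s}(r_n(s)\vee\rho_n)$ for every $s\ge s_0$.*

*(iii) Let the errors be Gaussian, and let $\gamma$, $d$ and $s\ge s_0$ be arbitrary. There is a $c>0$ such that every band which is honest over $\mathcal F_{s_0}$ satisfies*
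$$\liminf_n\sup_{f\in\mathcal F_s}P_f\big(\text{width}\ge c\,(r_n(s)\vee\rho_n)\big)\ge1/20 .$$
*The same holds for the radius of every honest ball.*

The proof is given in Sections 5.4 and 5.5. Since $r_n(s)\ge\rho_n$ exactly when $s$ is at most
$$s^*=\frac{\kappa d+\gamma-1}{1-2\kappa}>s_0,$$
we obtain the range of adaptation.

**Corollary 3.3.** *Let the errors be Gaussian and $s\ge s_0$. Under the condition in (i), a band which is honest over $\mathcal F_{s_0}$ can attain the minimax rate over $\mathcal F_s$ if and only if $s\le s^*$, and a single band does so for all these $s$. Under the condition in (ii) the same is true for balls. For $\gamma=1$,*
$$s^*=\max\Big\{d,\ \frac{2d}{d+1}\,s_0\Big\}.$$

*Remark.* For $\gamma=1$ and $s_0=2$ we get $s^*=8/3$ in the plane and $s^*=d$ for $d\ge3$. In dimensions five to seven, even balls therefore adapt beyond $2s_0$. For bands and $\gamma=1$, adaptation up to $s=d$ remains possible however close $s_0$ is to $1$.

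## 4. Discussion

In one dimension, a rough background can imitate a shift of the kink. In higher dimensions, shifts that are too localized to be estimated must vary along the surface. They then blur the averaged kink, and the background cannot undo this blur. This is why self-similarity can be dropped.

The constructions in Theorem 3.2, unlike the calibration in Theorem 3.1, use the constants $s_0,a_0,L,\sigma_g$. We have not determined the optimal radius of balls for $d\ge d_0$. For bands, the one case left open is that in which $\gamma\ge2$, $s_0>\gamma+1$ and $d\ge d_0$ hold together. The lower bound is valid in both cases. Confidence sets for the size function and surfaces that are not graphs are not treated here.

## 5. Proofs

The letter $C$ denotes constants that do not depend on $n$, $f$ or the bandwidths, and $n$ is assumed to be large.

### 5.1. Properties of the probe and of the first stage

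**Lemma 5.1.** *Let $f\in\mathcal F_s$ and $\eta=\min\{1,s-\gamma\}$. For nonrandom $k,b,\vartheta$ as in (2.1), put $V=V_1(k,b,\vartheta)$, $\Delta=\theta-\vartheta$ and $\psi(z)=E[V\mid Z_1=z]$. Then:*

*(i) $E[V^2\mid Z_1]\le Cb^{-2\gamma-1}\|k^{(\gamma+1)}\|_2^2$.*

*(ii) $|\psi-a\,k(\Delta/b)|\le C\|k'\|_1b^\eta$.*

*(iii) Suppose that $\|\Delta\|_\infty\le b$, that both functions $u\mapsto|k(\pm u)|$ are nondecreasing on $[0,1]$, and that*
$$\int_0^2u^jk(\pm u)\,du=0\quad\text{for all integers }0\le j\le s.\tag{5.1}$$
*Then there is a function $A$ with $|A-a|\le Cb$ such that*
$$|\psi-A\,k(\Delta/b)|\le C\|k^{(\gamma+1)}\|_1b^{s-\gamma}.$$

*Proof.* Part (i) holds because $E[Y_1^2\mid X_1,Z_1]\le C$. For the rest, fix $z$ and drop it from the notation.

(ii) The function $\partial_x^{\gamma-1}f$ is absolutely continuous, and $\partial_x^\gamma f=a1\{x>\theta\}+e$, where
$$e=\partial_x^\gamma g+(\partial_x^\gamma v-a)1\{x>\theta\}$$
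is $\eta$-Hölder with constant $2L$. Integrating by parts $\gamma$ times and using $\int k'=0$ gives
$$\psi=-\int\partial_x^\gamma f(\vartheta+bu)k'(u)\,du=a\,k(\Delta/b)-\int\{e(\vartheta+bu)-e(\vartheta)\}k'(u)\,du .$$

(iii) Replace $g$ and $v$ by their Taylor polynomials in $x$ at $\theta$. On the support of the kernel we have $|x-\theta|\le3b$, so this changes $\psi$ by at most $C\|k^{(\gamma+1)}\|_1b^{s-\gamma}$.

The $(\gamma+1)$-th distributional derivative of the resulting function is $a\delta_\theta+p_1+p_21\{x>\theta\}$, with bounded polynomials $p_1,p_2$ of degree less than $s$. By (5.1), its integral against $k((x-\vartheta)/b)$ equals
$$a\,k(\Delta/b)-\int_\vartheta^\theta p_2(x)\,k\Big(\frac{x-\vartheta}b\Big)dx .$$
By monotonicity, the last integral is at most $Cb|k(\Delta/b)|$ in absolute value. □

Any smooth function $k_0$ on $[-2,2]$ can be modified outside $[-1,1]$ so as to satisfy (5.1). Choose smooth $\pi_j$ supported in $(1,2)$ with $\int u^i\pi_j(u)\,du=1\{i=j\}$ for $0\le i,j\le s$, and put
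$$k(u)=(\chi k_0)(u)-\sum_j\{m_j^+\pi_j(u)+m_j^-\pi_j(-u)\},\qquad m_j^\pm=\int_0^2u^j(\chi k_0)(\pm u)\,du .$$
We call $k$ the *completion* of $k_0$.

We shall also use the following form of Bernstein's inequality. Let $|\phi|\le B$, and let $\phi$ vanish outside a set of measure $p\ge(\log n)/n$. Then $E|Y_1\phi(X_1,Z_1)|^j\le j!\,(CB)^jp$ for $j\ge2$. Hence, with probability at least $1-n^{-3}$,
$$\Big|\frac1n\sum_{i=1}^nY_i\phi(X_i,Z_i)-\int f\phi\Big|\le CB\sqrt{\frac{p\log n}n}.\tag{5.2}$$

**Lemma 5.2.** *There is a sequence $\epsilon_n\to0$ such that $\|\tilde\theta-\theta\|_\infty\le3b_1$ and $\|a/\tilde a-1\|_\infty\le\epsilon_n$ with high probability over $\mathcal F_s$.*

*Proof.* Apply (5.2) with $B=Cb_1^{-\gamma-1}h_1^{1-d}$ and $p=4b_1h_1^{d-1}$ to the $O(n)$ statistics $A_Q(x)$. The resulting bound is $C(\log n)^{-\gamma}$. By Lemma 5.1 (ii), with high probability,
$$A_Q(x)=\frac1{|Q|}\int_Qa(z)\,\chi\Big(\frac{\theta(z)-x}{b_1}\Big)dz+o(1)$$
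uniformly in $Q$ and $x$.

The main term is at most the mean $\bar a_Q\ge a_0$ of $a$ over $Q$. Since $\theta$ varies by $O(h_1)=o(b_1)$ on $Q$, it equals $\bar a_Q$ at some grid point. For the same reason it vanishes if $|x-\theta(z)|>3b_1$ for some $z\in Q$. Hence $|\tilde\theta-\theta|\le3b_1$ and $\tilde a=\bar a_Q+o(1)$ on $Q$. The claim follows since $a$ is $\eta$-Hölder with a uniform constant. □

### 5.2. Rates of convergence: Proof of the upper bounds in Theorem 2.2

Let $h=h(s)$, and condition on $S_1$ on the event of Lemma 5.2. Since $s>\gamma$, we have $b_1=o(h)$, so $\theta(z)\in I_Q$ for $z\in Q$. Thus $f=g$ on $B_Q^-$ and $f=g+v$ on $B_Q^+$.

Put $W_Q=\max_{j,\pm}|\hat c_j^\pm-E\hat c_j^\pm|$. Orthogonal projection reproduces the Taylor polynomials of $g$ and $g+v$, and the remainders contribute $O(h^s)$ to each coefficient. Therefore
$$\sup_{I_Q\times Q}|\partial_x^{\gamma-1}(\hat v_Q-v)|\le Ch^{1-\gamma}(h^s+W_Q).$$
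As $\partial_x^{\gamma-1}v(\theta(z),z)=0$, the definition of $\hat\theta_h$ shows that $|\partial_x^{\gamma-1}v(\hat\theta_h(z),z)|$ is at most twice this bound. Moreover $\partial_x^\gamma v\ge a_0/2$ on $I_Q\times Q$. Hence
$$|\hat\theta_h(z)-\theta(z)|\le Ch^{1-\gamma}(h^s+W_Q),\qquad z\in Q .$$

We have $EW_Q^2\le C/(nh^d)\le Ch^{2s}$, which gives the $L_2$ bound. By (5.2), $\max_QW_Q\le Ch^s\sqrt{\log n}$ with high probability, which gives the uniform bound. □

### 5.3. The distribution of the error: Proof of Theorem 3.1

Condition on $S_1,S_2$ on the event of Lemma 5.2. Put $\Delta=\theta-\hat\theta$ and $G(t)=\int k_\epsilon(\Delta(z)/t)\,dz$. By Lemma 5.1 (ii) and (i),
$$\max_j|E\hat G(t_j)-G(t_j)|\le\epsilon_n+C(\log n)^{-\eta}$$
and
$$\sum_j\operatorname{Var}\hat G(t_j)\le\sum_j\frac C{nt_j^{2\gamma+1}}\le\frac C{M_n^{2\gamma+1}} .$$
By Chebyshev's inequality, $\max_j|\hat G(t_j)-G(t_j)|\le\epsilon$ with high probability.

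On this event every accepted $t_j$ satisfies $|\{|\Delta|\le t_j\}|\ge G(t_j)\ge1-\xi$. Hence $\hat t\ge q(\xi)$, which is trivially true also when $\hat t=1$.

Conversely, a grid point $t_j\ge(1+\epsilon)q(\xi-2\epsilon)$ has $G(t_j)\ge1-\xi+2\epsilon$ and is accepted. If $\bar q\le1/\log n$, there is such a grid point which is at most $\bar q$. □

### 5.4. Adaptive confidence sets: Proof of Theorem 3.2 (i) and (ii)

Write $\rho=\rho_n$ and $\beta_0=s_0-\gamma+1$. The classes are nested and $r_n(s^*)=\rho$, so it suffices to bound the size of the confidence sets for $s\in[s_0,s^*]$.

Take $J\ge s^*$, and let $\mathcal B_n$ be the set of dyadic numbers in $[h(s_0),h(s^*)]$. The numbers
$$\nu_h=(nh^{d+2\gamma-2})^{-1/2},\qquad h\in\mathcal B_n,$$
form a geometric sequence. They satisfy $\nu_h\ge\rho$ and $\nu_{h(s)}\asymp r_n(s)$.

Put $H=r_n(s_0)\log n$. Truncate each $\hat\theta_h$ pointwise to $[\hat\theta_{h(s_0)}-H,\hat\theta_{h(s_0)}+H]$ and then to $[1/4,3/4]$, keeping the notation. If $\|\hat\theta_{h(s_0)}-\theta\|_\infty\le H$, truncation increases no error. By Theorem 2.2 and Lemma 5.2, the event
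$$\max_{h\in\mathcal B_n}\|\hat\theta_h-\theta\|_\infty\le2H,\qquad\|a/\tilde a-1\|_\infty\le\epsilon_n\tag{5.3}$$
has high probability over $\mathcal F_{s_0}$. Moreover
$$\|\hat\theta_{h(s)}-\theta\|_2=O_{P,\mathcal F_s}(r_n(s)).\tag{5.4}$$
Below, expectations and variances are conditional on $S_1,S_2$, on the event (5.3).

#### Estimation of the loss

**Lemma 5.3.** *Suppose that $\kappa_1\ge\kappa_2$ or $d<d_0$. For each $h\in\mathcal B_n$ there are an estimator $\vartheta_h$, a statistic $\hat R_h$, and a number $R_h$ determined by $f,S_1,S_2$, such that for all $f\in\mathcal F_{s_0}$*
$$E(\hat R_h-R_h)^2\le C\rho^2,\qquad \|\vartheta_h-\theta\|_1\le C_1(R_h+\rho),\qquad R_h\le C(\|\hat\theta_h-\theta\|_2+\rho).$$

*Proof.* In each of three cases we choose $b$, $k$ and $\vartheta_h$, and apply Lemma 5.1 with $s=s_0$ to $V_i=V_i(k,b,\vartheta_h)$, $i\in S_3$. Let $\bar V$ be their mean and $\Delta=\theta-\vartheta_h$. Since $b\to0$, the function $A$ of that lemma takes values in $[a_0/2,2L]$.

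*Case 1: $\kappa_2>\kappa_1$ and $\gamma=1$.* Here $\rho=n^{-1/3}$. Take $\vartheta_h=\hat\theta_h$ and $b=\rho^{1/s_0}$. The condition $d<d_0$ gives $H=o(b)$.

Put $\lambda=\rho/b$, and let $k$ be the completion of $(u^2+\lambda^2)^{1/2}-\lambda$. Then $|u|-\lambda\le k(u)\le|u|$ on $[-1,1]$. Also $\|k''\|_1\le C$ and $\|k''\|_2^2\le C/\lambda$. Lemma 5.1 yields
$$b\psi=A|\Delta|+O(\rho),\qquad\operatorname{Var}(b\bar V)\le\frac C{nb\lambda}=C\rho^2 .$$
The claims follow with $\hat R_h=b\bar V$ and $R_h=\int A|\Delta|$.

*Case 2: $\kappa_2>\kappa_1$ and $\gamma\ge2$.* Take $\vartheta_h=\hat\theta_h$ and $b=n^{-1/(2s_0+1)}$, so that $b^{s_0-\gamma+2}=\rho^2$. Again $d<d_0$ gives $H=o(b)$. With $k$ the completion of $u^2$,
$$b^2\psi=A\Delta^2+O(\rho^2),\qquad\operatorname{Var}(b^2\bar V)\le Cb^{3-2\gamma}/n=C\rho^4 .$$
Put $\hat R_h=(b^2\bar V)_+^{1/2}$ and $R_h=(\int A\Delta^2)^{1/2}$. The claims follow from $(\hat R_h-R_h)^2\le|b^2\bar V-R_h^2|$.

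*Case 3: $\kappa_1\ge\kappa_2$.* Here we use a quadratic risk estimate, as do Robins and van der Vaart (2006). Take a dyadic $b\asymp n^{-2/(4s_0+d+1)}$, so that $b^{\beta_0}\asymp\rho$.

For every $\gamma$ we have $\kappa_2\ge(\beta_0+1)/(4s_0+2)$. Thus $\kappa_1\ge\kappa_2$ implies
$$d-1\le2(2s_0+1)\frac{\beta_0-1}{\beta_0+1}<(2s_0+1)(\beta_0-1).$$
It follows that $\beta_0/(2s_0+d)>1/(2s_0+1)$, and hence $H=o(b)$.

Let $\Pi$ be the orthogonal projection onto the piecewise polynomials of degree at most $\lfloor\beta_0\rfloor$ on the cubes of side $b$ in $\mathcal Z$. It is uniformly bounded on $L_\infty$, its rank is $O(b^{1-d})$, and $\|\theta-\Pi\theta\|_\infty\le C\rho$. Put $\vartheta_h=\Pi\hat\theta_h$. Then
$$\|\Delta\|_\infty=o(b),\qquad\|\Delta-\Pi\Delta\|_\infty\le C\rho,\qquad\|\Delta\|_2\le\|\hat\theta_h-\theta\|_2+C\rho .$$

With $k$ the completion of $u$, Lemma 5.1 gives $b\psi=A\,\Pi\Delta+O(\rho)$. Set $R_h=\|\Pi(b\psi)\|_2$. Then $R_h\le C(\|\Delta\|_2+\rho)$, and
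$$R_h\|\Pi\Delta\|_2\ge\langle b\psi,\Pi\Delta\rangle\ge\tfrac12a_0\|\Pi\Delta\|_2^2-C\rho\|\Pi\Delta\|_2 .$$
This proves the second and third claims.

Writing $\Pi(z,z')$ for the kernel of $\Pi$, define
$$T=\frac{b^2}{n(n-1)}\sum_{i\ne j}V_iV_j\,\Pi(Z_i,Z_j),\qquad\hat R_h=T_+^{1/2}.$$
We have $ET=R_h^2$. The variance formula for U-statistics and Lemma 5.1 (i) give
$$\operatorname{Var}T\le C\Big(\frac{b^{1-2\gamma}}nR_h^2+\frac{b^{2-4\gamma}\,b^{1-d}}{n^2}\Big)\le C\rho^2(R_h^2+\rho^2).$$
The first claim follows from $|\hat R_h-R_h|\le|T-R_h^2|/R_h$ if $R_h\ge\rho$, and from $(\hat R_h-R_h)^2\le|T-R_h^2|$ otherwise. □

#### Adaptive balls

Under the assumption of Lemma 5.3, put $\hat r_h=C_1\{\hat R_h+(M+1)\nu_h\}_+$. Among the balls with centre $\vartheta_h$ and radius $\hat r_h$, report the smallest. We have
$$\sum_{h\in\mathcal B_n}P\big(|\hat R_h-R_h|>M\nu_h\big)\le\sum_{h\in\mathcal B_n}\frac{C\rho^2}{M^2\nu_h^2}\le\frac C{M^2},$$
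which is at most $\alpha$ for a large constant $M$. Outside these events all the balls contain $\theta$. This proves honesty.

The reported radius is at most $\hat r_{h(s)}$, which is $O_{P,\mathcal F_s}(r_n(s))$ by Lemma 5.3 and (5.4). This proves (ii). It also proves (i) when $\kappa_1\ge\kappa_2$ or $d<d_0$.

#### Adaptive bands in arbitrary dimension

It remains to treat the case where $\kappa_2>\kappa_1$, and either $\gamma=1$ or $s_0\le\gamma+1$. Consider the $O(\log^2n)$ pairs $(h,t)$ with $h\in\mathcal B_n$ and $t=2^jM\nu_h\le1/\log n$, $j\ge0$. Here $M\ge1$ is a constant.

Let $b_0=0$ if $\gamma=1$ and $b_0=n^{-1/(2s_0+1)}$ otherwise. For each pair put
$$b=\max\{t,b_0\},\qquad k(u)=\chi(u)\Big(1-\frac{b^2u^2}{t^2}\Big),\qquad\Delta=\theta-\hat\theta_h .$$
Since $b\ge t$,
$$1-\Delta^2/t^2\le k(\Delta/b)\le1\{|\Delta|\le t\}.\tag{5.5}$$
Define
$$\hat G_{h,t}=\frac1n\sum_{i\in S_3}\frac{V_i(k,b,\hat\theta_h)}{\tilde a(Z_i)},\qquad G_{h,t}=\int\frac a{\tilde a}\,k(\Delta/b).$$

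The derivatives of $k$ are $O(b^2/t^2)$. By Lemma 5.1, $\hat G_{h,t}$ estimates $G_{h,t}$ with bias at most $C(b/t)^2b^\eta$ and variance at most $C(b/t)^4/(nb^{2\gamma+1})$. There are three possibilities.

- If $\gamma=1$, the bias is $o(1)$ and the variance is at most $C(\rho/t)^3$.
- If $\gamma\ge2$ and $t\le b_0$, then $\eta=s_0-\gamma$ and $b_0^{2+\eta}=\rho^2$. The bias is at most $C(\rho/t)^2\le CM^{-2}$, and the variance is at most $C(\rho/t)^4$.
- If $\gamma\ge2$ and $t>b_0$, the bias is $o(1)$ and the variance is at most $Cb_0^{2\eta}$.

The variances therefore sum to at most $CM^{-3}+o(1)$. For large $M$, with probability at least $1-\alpha-o(1)$, we have $|\hat G_{h,t}-G_{h,t}|\le\xi/4$ for all pairs.

Accept a pair if $\hat G_{h,t}\ge1-\xi/2$. Report the band $\hat\theta_h\pm t$ for an accepted pair with the smallest $t$, or $[0,1]$ if there is none. On the event just described, (5.5) shows that every accepted pair satisfies
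$$(1+\epsilon_n)\,|\{|\Delta|\le t\}|\ge1-3\xi/4 .$$
This proves honesty.

For the width, take $h=h(s)$ and the smallest grid point $t\ge Kr_n(s)$, where $K$ is a large constant. By (5.5),
$$G_{h,t}\ge1-\epsilon_n-2\|\Delta\|_2^2/t^2 .$$
By (5.4) and the bounds on bias and variance, this pair is accepted with a probability which tends to one, uniformly over $\mathcal F_s$, as first $n\to\infty$ and then $K\to\infty$. Hence the width is $O_{P,\mathcal F_s}(r_n(s))$. □

### 5.5. Lower bounds: Proof of Theorem 3.2 (iii) and of the lower bound in Theorem 2.2

We use Assouad's method (Tsybakov, 2009) and the mixture method of Ingster and Suslina (2003). The additional point is that opposite displacements of a kink do not cancel, so the mean of the mixture has to be controlled.

#### The hypotheses

Let $s>\gamma$ and $\beta=s-\gamma+1$. For a small dyadic $h$ and a small $c>0$, put
$$\delta=ch^\beta,\qquad l=h^{2\beta/(\beta+1)},\qquad\text{so that }\ \delta\le l\le h .$$
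In this subsection, constants $C$ do not depend on $c$.

Let $\varphi:\mathcal Z\to[0,1]$ be smooth, supported in the interior of $\mathcal Z$, and equal to $1$ on a set of measure at least $0.99$. Let $\varphi_Q$ be its rescaled copies on the cubes $Q$ of side $h$. For $\tau_Q\in\{-1,0,1\}$ set $\zeta=\delta\sum_Q\tau_Q\varphi_Q$. With $u=x-1/2$, define
$$v_\tau=\frac{a_0}{\gamma!}\Big[u^\gamma-\gamma\zeta u^{\gamma-1}\chi(u/h)+\big\{(u-\zeta)^\gamma-u^\gamma+\gamma\zeta u^{\gamma-1}\big\}\chi(u/l)\Big]$$
and $f_\tau=v_\tau1\{u>\zeta\}$. For $|u|\le l$ we have $v_\tau=a_0(u-\zeta)^\gamma/\gamma!$. Hence $f_\tau$ has a kink of size $a_0$ along $\theta_\tau=1/2+\zeta$.

The derivatives of order $j$ of the second term in the bracket are $O(\delta h^{\gamma-1-j})=O(ch^{s-j})$. The third term vanishes if $\gamma=1$. Otherwise its derivatives of order $j$ are $O(\delta^2l^{\gamma-2-j})=O(c^2l^{s-j})$. Both terms thus lie in $\mathcal H^s(Cc)$. As $L>a_0$, we obtain $f_\tau\in\mathcal F_s$ for small $c$. The function $f_0=a_0u_+^\gamma/\gamma!$ belongs to every class.

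On $[0,1]\times Q$, the difference $D_\tau=f_\tau-f_0$ depends on $\tau$ only through $\tau_Q$. It satisfies
$$|D_\tau|\le Cch^s\,1\{|u|\le2h\}.\tag{5.6}$$

Let $\bar D$ be the mean of $D_\tau$ under independent uniform signs $\tau_Q=\pm1$. It vanishes for $u<-\delta$ and is $O(\delta^\gamma)$ for $|u|\le\delta$. For $u>\delta$ the term linear in $\zeta$ averages out, and only the third term remains. If $\gamma\ge2$, then $\delta^\gamma\le\delta^2l^{\gamma-2}=c^2l^s$. Therefore
$$\|\bar D\|_2^2\le\begin{cases}C\delta^3,&\gamma=1,\\ Cc^4l^{2s+1},&\gamma\ge2.\end{cases}\tag{5.7}$$

#### The term $r_n(s)$

Take $h=h(s)$, so that $\delta\asymp r_n(s)$, and give $\tau$ uniform signs. By (5.6), changing one coordinate of $\tau$ gives a Kullback–Leibler divergence of at most $Cc^2nh^{2s+d}\le Cc^2$. For small $c$ the total variation distance is thus at most $0.01$. No rule can then guess a given $\tau_Q$ correctly with probability above $0.505$.

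Consider any band. Let $\mathcal E$ be the event that it covers $\theta_\tau$ on a set of measure at least $3/4$ and has width at most $\delta/100$. On $\mathcal E$ there is a set of measure at least $0.73$ on which the band covers, is narrower than $\delta$, and $|\zeta|=\delta$. At each point $z\in Q$ of this set, the sign of $\underline C(z)-1/2$ equals $\tau_Q$.

The expected measure of the set of correct signs is at most $0.505$. By Markov's inequality, the average of $P_{f_\tau}(\mathcal E)$ is at most $0.505/0.73<0.7$. Hence $P_{f_\tau}(\mathcal E)<0.7$ for some $\tau$.

For this $\tau$, an honest band has width above $\delta/100$ with probability at least $1-\alpha-0.7-o(1)\ge1/20-o(1)$.

For an estimator $\hat\theta$, apply the same bound to the band $\hat\theta\pm\delta/200$. It shows that $P_{f_\tau}(\|\hat\theta-\theta_\tau\|_1>\delta/800)\ge0.3$ for some $\tau$. This completes the proof of Theorem 2.2.

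#### The term $\rho_n$

Now use the hypotheses with $s=s_0$, and let $h$ be the largest dyadic number with $h^{\beta_0}\le\rho$. Then $\delta\asymp\rho$. Let $\bar P$ be the mixture of the $P_{f_\tau}$ over uniform signs, and let $\tau'$ be an independent copy of $\tau$. Put
$$\Gamma_Q=\int_{[0,1]\times Q}\big(e^{D_\tau D_{\tau'}/\sigma^2}-1\big).$$
These variables are independent, and for Gaussian errors
$$E_{f_0}\Big(\frac{d\bar P}{dP_{f_0}}\Big)^2=E_{\tau,\tau'}\Big(1+\sum_Q\Gamma_Q\Big)^{3n}\le\prod_QE\,e^{3n\Gamma_Q}.$$

By (5.6) and $\kappa\ge\kappa_1$, we have $3n|\Gamma_Q|\le Cc^2nh^{2s_0+d}\le1$ for small $c$. Apply the inequality $e^y\le1+y+y^2$, $|y|\le1$, to both exponentials, and sum over the $h^{1-d}$ cubes. This gives
$$\log E_{f_0}\Big(\frac{d\bar P}{dP_{f_0}}\Big)^2\le C\Big(n\|\bar D\|_2^2+c^4nh^{4s_0+1}+c^4n^2h^{4s_0+d+1}\Big).$$
The three terms are bounded as follows.

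- By (5.7), $n\|\bar D\|_2^2\le Cc^3n\rho^{1/\kappa_2}\le Cc^3$, both for $\gamma=1$ and for $\gamma\ge2$.
- Since $(4s_0+1)/\beta_0\ge1/\kappa_2$, we have $nh^{4s_0+1}\le n\rho^{1/\kappa_2}\le1$.
- Finally, $n^2h^{4s_0+d+1}\le n^2\rho^{2/\kappa_1}\le1$.

For small $c$, the total variation distance between $\bar P$ and $P_{f_0}$ is therefore at most $0.01$.

Let $\mathcal E_0$ be the event that the band contains $1/2$ on a set of measure at least $3/4$ and has width less than $0.49\,\delta$. On $\mathcal E_0$ it cannot cover any $\theta_\tau$ on a set of measure $3/4$. Otherwise it would be at least $\delta$ wide on a set of measure $0.49$.

Honesty thus gives $\bar P(\mathcal E_0)\le\alpha+o(1)$, and so $P_{f_0}(\mathcal E_0)\le\alpha+0.01+o(1)$. Using honesty at $f_0$ as well, we obtain
$$P_{f_0}(\text{width}\ge0.49\,\delta)\ge1-2\alpha-0.01-o(1).$$
Since $f_0\in\mathcal F_s$ for every $s$, this proves (iii) for bands. The statement for balls follows by passing to the band $\hat\theta\pm\hat r/\xi$. □

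*Remark.* Take $s=s_0$ and $h=h(s_0)$, and let $\tau$ be nonzero on a single cube. Then $P_{f_\tau}$ and $P_{f_0}$ are within $0.01$ in total variation. A band that honestly covers every point therefore has maximal width at least $\delta\asymp r_n(s_0)$ under $f_0$, with probability at least $1-2\alpha-0.01-o(1)$. This is the argument of Low (1997), and it shows that coverage at every point is incompatible with adaptation.
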